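\documentclass[10pt,a4paper]{article}
\usepackage{amsfonts,amsmath,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}[section]
\newtheorem{rem}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\ve}{\varepsilon}
\newcommand{\n}{\noindent}
\newcommand{\Div}{\mathrm{div}\,}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\ad}{\mathrm{ad}}
\newcommand{\ZZ}{\mathcal Z}
\newcommand{\WW}{\mathcal W}
\newcommand{\nn}{\mathbf n}
\newcommand{\step}[1]{\medskip\noindent{\bf #1}}

\begin{document}

\begin{center}
{\Large\bf Small-time global steering of many-part swimmers and of generic swimmers in a 2-$D$ or 3-$D$ Navier--Stokes fluid}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
In Khapalov's swimming model, $n$ body parts act through internal forces on a Navier--Stokes fluid in a bounded domain of $\R^d$, $d=2,3$. Cannarsa and Khapalov gave conditions for the local controllability of one part, or of the center of mass. We prove global exact controllability of the positions of all parts, in arbitrarily short time, for every viscosity and every initial flow of finite energy. The end configurations must be joined by an admissible path, and we treat two situations. In the first, the parts have arbitrary shapes of radius at most $r$ and $n\geq d+5$. Their centers stay more than $4r$ from each other and $5r$ from the wall, in one chamber of the domain, and the end configurations avoid an analytic set of codimension at least two. In the second, the shapes are generic and $n\geq3$. Then two elastic links suffice, with no clearances and no exceptional set. In 3-$D$ the controlled flow is a Leray--Hopf solution. The final velocity of the fluid is not controlled.
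\end{abstract}

\section{Problem formulation and main results.}

We ask whether a swimmer that has only its internal forces can travel between distant positions in a Navier--Stokes fluid, and how much time it needs. We use Khapalov's model \cite{Kh1,Kh2} in the form studied in \cite{KCPF,CK}. Let $\Omega\subset\R^d$, $d=2,3$, be a bounded Lipschitz domain and let $\nu>0$. The fluid velocity $u$ and the centers $z_1,\ldots,z_n$ of the body parts satisfy
\begin{equation}\label{nse}
\left\{\begin{array}{ll}
u_t-\nu\Delta u+(u\cdot\nabla)u+\nabla\pi=f,\quad \Div u=0&\mbox{in }(0,T)\times\Omega,\\
u=0\ \mbox{ on }(0,T)\times\partial\Omega,\qquad u(0,\cdot)=u_0,&
\end{array}\right.
\end{equation}
\begin{equation}\label{ode}
\frac{dz_i}{dt}=\int\chi_i(x-z_i)\,u(t,x)\,dx,\qquad\chi_i=\frac{1_{S_i}}{\mathrm{meas}\,S_i},\qquad i=1,\ldots,n.
\end{equation}
The $i$-th part occupies the set $z_i+S_i$. The sets $S_i$ may be identical or distinct.

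\begin{description}
\item{\bf (H)} {\em Each $S_i$ is a nonempty open subset of the ball $B_r=B(0,r)$, with center of mass at the origin.}
\end{description}

\n The force is produced by elastic links between consecutive parts:
\begin{equation}\label{force}
f=\sum_{a=1}^{n-1}v_a(t)f_a(z(t)),\qquad f_a(z)=\big(\chi_a(\cdot-z_a)-\chi_{a+1}(\cdot-z_{a+1})\big)(z_{a+1}-z_a).
\end{equation}
The real functions $v_a$ are the controls, and no bound on their size is imposed. The model in \cite{CK} also has rotational forces. We set their controls to zero, so our controllability results apply to that model as well.

Let $\ZZ\subset\R^{dn}$ be the open set of configurations $z=(z_1,\ldots,z_n)$ for which the points $z_i$ are distinct and the sets $z_i+\overline S_i$ are disjoint and lie in $\Omega$. As in \cite{Tem}, $\mathcal V$ is the space of smooth divergence-free fields with compact support in $\Omega$, and $H,V$ are its closures in $L^2$ and $H^1_0$. We write $P$ for the orthogonal projection onto $H$, and $(\cdot,\cdot)$, $\|\cdot\|$ for the product and norm of $L^2$.

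A {\em solution} is a pair $u\in C_w([0,T];H)\cap L^2(0,T;V)$, $z\in C^1([0,T];\ZZ)$ that satisfies (\ref{ode}), the weak form of (\ref{nse}), and the Leray--Hopf inequality
$$
\tfrac12\|u(t)\|^2+\nu\int_0^t\|\nabla u\|^2\leq\tfrac12\|u_0\|^2+\int_0^t(f,u),\qquad0\leq t\leq T.
$$
Write (\ref{ode}) as $\dot z=L(z)u$. The operator $L(z):H^1_0\to\R^{dn}$ is Lipschitz in $z$. Hence, for $d=2$, the usual energy estimate for the difference of two solutions gives uniqueness; see also \cite{KCPF}.

We have $f_a=L^*F_a$, where $F_a(z)\in(\R^d)^n$ has the entry $z_{a+1}-z_a$ in place $a$, the opposite entry in place $a+1$, and zeros elsewhere. Put
\begin{equation}\label{X}
M(z)=L(z)PL(z)^*,\qquad X_a(z)=L(z)Pf_a(z)=M(z)F_a(z).
\end{equation}
The components of $X_a$ are the averaged projected forces that describe the micromotions in \cite{CK}. The fields $X_a$ do not depend on $\nu$, and they are real analytic on $\ZZ$ (Lemma \ref{M}).

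\medskip\n{\bf Definition.} Let $\WW\subset\ZZ$ be open and $J\subset\{1,\ldots,n-1\}$. The swimmer is {\em small-time controllable in $\WW$ by the links $J$} if for all $z^0,z^1\in\WW$ there is $c>0$ with the following property. For all $\nu>0$, $u_0\in H$ and $T>0$ with $T\|u_0\|\leq c$, there are piecewise constant controls, with $v_a=0$ for $a\notin J$, and a solution such that
$$
z(0)=z^0,\qquad z(T)=z^1,\qquad z(t)\in\WW\quad(0\leq t\leq T).
$$
Thus every sufficiently small $T$ is allowed, and every $T$ if the fluid starts from rest.

\begin{thm}[A criterion for global controllability]\label{T1}
Assume {\bf (H)}. Let $\WW\subset\ZZ$ be open and connected. If the fields $X_a$, $a\in J$, and their iterated Lie brackets span $\R^{dn}$ at every point of $\WW$, then the swimmer is small-time controllable in $\WW$ by the links $J$.
\end{thm}

Our two main results verify this criterion. For the first, let $\omega$ be a connected component of $\{x\in\Omega:\dist(x,\partial\Omega)>r\}$ (a chamber), and set
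\begin{equation}\label{room}
\ZZ_\omega=\{z\in\omega^n:\ \dist(z_i,\partial\Omega)>5r,\ \ |z_i-z_j|>4r\ \ (i\neq j)\}.
\end{equation}

\begin{thm}[Global controllability: arbitrary shapes]\label{T2}
Assume {\bf (H)} and $n\geq d+5$. There is a closed analytic subset $\Sigma$ of $\ZZ_\omega$, of codimension at least two and independent of $\nu,u_0,T$, with the following property. For every connected open $\WW\subset\ZZ_\omega$, the swimmer is small-time controllable in $\WW\setminus\Sigma$ by its $n-1$ links.
\end{thm}

For the second, fix an integer $k_0\geq1$. Let $\Theta$ be the open set of those $\theta=(\theta_1,\ldots,\theta_n)$ in $C^{k_0}(\overline B_r;\R^d)^n$ with $\max|D\theta_i|<1$. The {\em swimmer $\theta$} has the parts $(\mathrm{Id}+\theta_i)(S_i)$, each translated so that its center of mass is the origin. Its configuration space is denoted by $\ZZ^\theta$.

\begin{thm}[Global controllability by two links: generic shapes]\label{T3}
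Assume {\bf (H)}, $n\geq3$, and that each $\R^d\setminus\overline S_i$ is connected. There is a residual, hence dense, set of $\theta\in\Theta$ for which the swimmer $\theta$ is small-time controllable by the two links $J=\{1,2\}$ in every connected open $\WW\subset\ZZ^\theta$.
\end{thm}

In both theorems $\WW$ may be a thin tube around a prescribed path. In Theorem \ref{T3} no force acts on the parts $4,\ldots,n$, so two scalar controls also deliver any number of passive loads to prescribed places.

\begin{rem}[Scope of the results]\label{scope}
(a) As in \cite{CK}, only positions are controlled. The flow becomes very fast. Some growth is unavoidable, because $|z^1-z^0|\leq CT\sup_t\|u(t)\|$.

(b) For $d=3$ the target is reached exactly by at least one solution. The proof also shows that, given $\ve>0$ and taking $c$ small, the controls can be chosen so that every solution ends within $\ve$ of the target.

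(c) The same $c$ serves all starting configurations near $z^0$. So one can also reach $z^1$ at any time $T$ for which an uncontrolled solution exists on $[0,T]$ and ends in $\WW$: follow it until shortly before $T$, and then steer.
\end{rem}

The idea behind Theorem \ref{T1} is to make each stroke much faster than all the previous ones. On the scale of the new stroke the fluid is then almost at rest, whatever has happened to it before. The energy inequality alone shows that the micromotion formula of \cite{CK} remains valid for such a stroke, at any Reynolds number. The strokes therefore form an Euler scheme for the driftless system with fields $X_a$. These fields are not explicit, and there is no small parameter in which to expand them. We establish the rank condition through the singularities of their analytic continuations.

Section 2 proves Theorem \ref{T1}. Section 3 describes the matrix $M$. Sections 4 and 5 prove Theorems \ref{T2} and \ref{T3}, and Section 6 gives examples.

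\medskip\n{\bf Prior related results.}
In \cite{CK}, one point $z_i$ or the center of mass is steered within a small ball around the end of the drifting trajectory, provided that $d$ averaged projected forces are independent. That paper raises the question of global controllability, and it notes that its test for self-propulsion gives no conclusion for swimmers made of discs. The global results for this model that we know of concern the linear nonstationary Stokes equations and small narrow parts whose orientations are also controlled \cite[Ch.~15]{Kh1}. See \cite{Kh2} for an account of the theory.

Generic controllability is known for swimmers in potential flow \cite{CM} and in stationary Stokes flow \cite{LoM}. Passive particles in Stokes flow are steered in \cite{WIGM}. In those models the fluid has no memory, and the dynamics is an ODE from the start. Global controllability of the Navier--Stokes equations themselves \cite{Cor,CMS}, including the recent preprints \cite{N1,N2}, uses external forces or boundary data, which are not available here.

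We borrow several ideas. The fast time scaling is Coron's \cite{Cor}. Impulsive controls followed by a topological argument were used for an externally controlled rigid body in \cite{GKS}. Control of configurations and reduction to driftless systems are familiar for finite-dimensional mechanical systems \cite{LeM,BL}, under conditions on symmetric products that we do not need. The use of transversality for pairs of vector fields goes back to Lobry \cite{Lob}.

\section{Fast strokes. Proof of Theorem \ref{T1}}

The operator $L(z):L^2\to\R^{dn}$ is norm-continuous in $z$. For $\alpha\in\R^{n-1}$ put $f_\alpha=\sum\alpha_af_a$ and $X_\alpha=\sum\alpha_aX_a$. Fix $C_0$ such that $\|L(z)\|\leq C_0$ and $\|f_\alpha(z)\|\leq C_0|\alpha|$ on $\ZZ$.

Choose $\phi_1,\phi_2,\ldots\in\mathcal V$, orthonormal in $H$, whose span is dense in $V$. Let $\Pi_m$ be the orthogonal projection onto the span of the first $m$ of them. In the {\em Galerkin solution of order $m$}, the velocity lies in this span, starts from $\Pi_mu_0$ and satisfies (\ref{nse}) tested with $\phi_1,\ldots,\phi_m$. Equations (\ref{ode}) and (\ref{force}) are unchanged. This is an ODE that is smooth in the state, because $L(z)\phi_i$ is smooth in $z$. Both solutions and Galerkin solutions satisfy
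\begin{equation}\label{en}
\|u(t)\|\leq E(t):=\|u_0\|+C_0\int_0^t|v|.
\end{equation}

\begin{lem}[One stroke]\label{stroke}
Let $K\subset\ZZ$ be compact and $\eta>0$. There are $h_0>0$ and $m_0$, independent of $\nu$ and $u_0$, with the following property. Let $0<h\leq h_0$, $|\alpha|\leq1$, and
\begin{equation}\label{fast}
v=2h\tau^{-2}\alpha\ \mbox{ on }(t_0,t_0+\tau),\qquad\tau\big(\nu+E(t_0)\big)\leq h^2.
\end{equation}
Consider a solution, or a Galerkin solution of order $m\geq m_0$, with $z(t_0)\in K$. Then, for $s\in[0,1]$ and as long as it is defined,
$$
\big|z(t_0+s\tau)-z(t_0)-hs^2X_\alpha(z(t_0))\big|\leq\eta h.
$$
\end{lem}

\n{\bf Proof.} Let $h\leq1$. Put $\bar u(s)=(\tau/h)u(t_0+s\tau)$, $\bar z(s)=z(t_0+s\tau)$ and $z_*=z(t_0)$. By (\ref{en}) and (\ref{fast}),
$$
\|\bar u(0)\|\leq h,\qquad\|\bar u(s)\|\leq1+2C_0,\qquad\bar z'=hL(\bar z)\bar u.
$$
In particular $|\bar z-z_*|\leq Ch$. For each available test function $\phi_i$,
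$$
(\bar u(s),\phi_i)=(\bar u(0),\phi_i)+\int_0^s\Big[\nu\tau(\bar u,\Delta\phi_i)+h(\bar u\otimes\bar u,\nabla\phi_i)+2(f_\alpha(\bar z),\phi_i)\Big].
$$
The remainder $\varrho(s)=\bar u(s)-2sPf_\alpha(z_*)$ is uniformly bounded in $H$. Since $\nu\tau\leq h^2$, the last identity gives $(\varrho(s),\phi_i)\to0$ as $h\to0$ for each fixed $i$, uniformly in all the other data.

The set $\{PL(z)^*p:z\in K,\ |p|\leq1\}$ is compact in $H$. We can therefore choose $m_0$ so that $|L(z_*)(I-\Pi_{m_0})\varrho|\leq\eta/3$. Then we choose $h_0$ so that $|L(z_*)\Pi_{m_0}\varrho|\leq\eta/3$ and $|(L(\bar z)-L(z_*))\bar u|\leq\eta/3$. It follows that $|\bar z'-2hsX_\alpha(z_*)|\leq\eta h$, and we integrate in $s$. $\diamond$

\medskip\n{\bf Proof of Theorem \ref{T1}.}

\step{Step 1: A family of paths.} By the rank condition, some composition of flows of the $X_a$, $a\in J$, starting from $z^0$ and staying in $\WW$, has rank $dn$ as a function of the flow times. By the Chow--Rashevskii theorem, further arcs in $\WW$ lead from its endpoint to $z^1$ (see \cite[Ch.~5, 8]{AS} for both facts). The implicit function theorem now gives $\rho>0$, indices $a_1,\ldots,a_l\in J$ and continuous functions $s_i$ such that
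\begin{equation}\label{arcs}
y=e^{s_l(y)X_{a_l}}\circ\cdots\circ e^{s_1(y)X_{a_1}}(z^0),\qquad|y-z^1|\leq\rho.
\end{equation}
All these arcs lie in a compact subset of $\WW$. Take $\ve\leq\rho$ so small that the closed $2\ve$-neighborhood $K$ of this subset lies in $\WW$. Fix $\ell>\max|s_i(y)|$.

\step{Step 2: The controls.} Let $h=\ell/N$. Replace the $i$-th arc by $N$ strokes of the form (\ref{fast}), where the only nonzero entry of $\alpha$ is $\alpha_{a_i}=s_i(y)/\ell$. Choose the durations $\tau_1,\ldots,\tau_{lN}>0$ successively, and independently of $y$, so that
$$
\tau_k\leq2^{-k}T,\qquad\tau_k\Big(\nu+\|u_0\|+\sum_{i<k}\frac{2C_0h}{\tau_i}\Big)\leq h^2.
$$
Use zero controls up to the time $T-\sum\tau_k$, and then perform the strokes one after another. Each of them satisfies (\ref{fast}).

Let $\delta_k$ be the distance between the configuration after $k$ strokes and the corresponding point of the path (\ref{arcs}). If $|z(0)-z^0|\leq c$ and $T\|u_0\|\leq c$, then $\delta_0\leq(1+C_0)c$. As long as $\delta_{k-1}\leq\ve$, Lemma \ref{stroke} gives
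$$
\delta_k\leq(1+Ch)\delta_{k-1}+\eta h+Ch^2.
$$
Hence $\delta_k\leq C'(c+\eta+h)$, where $C'$ depends only on the swimmer and on $K,l,\ell$. Choose $c$ and $\eta$ small, and then $N$ large. By induction, every Galerkin solution of order $m\geq m_0$ stays in $K$, exists on $[0,T]$, and satisfies
\begin{equation}\label{approx}
|z^m(T;y)-y|\leq\ve.
\end{equation}
The same bounds hold for every solution. As $\rho$ may be taken small, this also justifies Remark \ref{scope}(b).

\step{Step 3: Exact arrival.} The map $y\mapsto y+z^1-z^m(T;y)$ is continuous. By (\ref{approx}) it sends $\overline B(z^1,\rho)$ into itself. Brouwer's theorem gives $y_m$ with $z^m(T;y_m)=z^1$.

Along a subsequence the points $y_m$ converge, and so the controls converge in $L^\infty$. By (\ref{en}) the curves $z^m$ are uniformly Lipschitz, and we may assume that they converge uniformly. The forces then converge in $L^\infty(0,T;L^2)$. Hopf's compactness argument (see \cite[Ch.~III]{Tem}) gives a further subsequence for which $u^m$ converges in $C_w([0,T];H)$, weakly in $L^2(0,T;V)$ and strongly in $L^2(0,T;H)$. The equations and the energy inequality pass to the limit. The limit is a solution with $z(t)\in K$ and $z(T)=z^1$. $\diamond$

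\section{The matrix $M$ and some facts on harmonic functions}

Let $\Gamma$ be the radial fundamental solution of $-\Delta$ in $\R^d$, and put
$$
\gamma_{ij}(w)=\iint\Gamma(w+\xi-\xi')\chi_i(\xi)\chi_j(\xi')\,d\xi\,d\xi'.
$$
This function is harmonic for $|w|>2r$. At infinity $\gamma_{ij}=\Gamma+O(|w|^{1-d})$, and this expansion may be differentiated.

\begin{lem}\label{M}
There is an analytic matrix kernel $R(x,y)=R(y,x)^T$ on $\Omega\times\Omega$, whose columns are divergence-free and curl-free in $x$, such that the $d\times d$ blocks of $M$ are
\begin{equation}\label{blocks}
M_{ij}=\nabla^2\gamma_{ij}(z_i-z_j)+R_{ij}(z_i,z_j)\quad(i\neq j),\qquad M_{ii}=C_i+R_{ii}(z_i,z_i).
\end{equation}
Here the $C_i$ are constant symmetric matrices and
$$
R_{ij}(x,y)=\iint R(x+\xi,y+\xi')\chi_i(\xi)\chi_j(\xi')\,d\xi\,d\xi'.
$$
The matrix $M$ is analytic and positive definite on $\ZZ$.
\end{lem}

\n{\bf Proof.} Let $P_0g$ be the restriction to $\Omega$ of the whole-space projection $g+\nabla\Div(\Gamma*g)$. The operator $P-P_0$ is bounded and symmetric on $L^2(\Omega)$. Its range consists of divergence-free, curl-free fields, which are harmonic. Let $\varrho_x$ be a small radial mollifier centered at $x$. By the mean value property, $P-P_0$ has the kernel defined by $e\cdot R(x,y)e'=((P-P_0)(\varrho_ye'),\varrho_xe)$. This kernel is smooth and harmonic in each variable, hence analytic. Formula (\ref{blocks}) follows.

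If $p\cdot Mp=\|PL^*p\|^2=0$, then $L^*p$ is a gradient. The supports of its summands are disjoint, so each $\chi_ip_i$ is curl-free. If $p_i\neq0$, this makes $\chi_i$ constant in the directions orthogonal to $p_i$, which is impossible. $\diamond$

\medskip
Call a real polynomial {\em null} if it vanishes on the cone $\mathcal N=\{\zeta\in\C^d:\zeta\cdot\zeta=0\}$. Equivalently, it is divisible by $\zeta\cdot\zeta$, which is prime in $\R[\zeta]$. We will use four standard facts.

\begin{description}
\item{\bf (F1)} Nonzero linear forms are not null, and neither are products of non-null polynomials. If $\sigma$ is non-null and homogeneous of degree $m$, then $\sigma(\nabla)g\neq0$ for some real homogeneous harmonic polynomial $g$ of degree $m$. Take the real or imaginary part of $(\zeta\cdot x)^m$ for a suitable $\zeta\in\mathcal N$.
\item{\bf (F2)} If $\sigma$ is not null, then $\sigma(\nabla)\Gamma\not\equiv0$ on $\R^d\setminus\{0\}$. Otherwise $\sigma(\nabla)\Gamma=\sigma_1(\nabla)\delta$, and applying $\Delta$ shows that $\sigma$ is null.
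\item{\bf (F3)} A domain remains connected after the removal of finitely many disjoint compact subsets whose complements in $\R^d$ are connected (Mayer--Vietoris). A function that is harmonic outside such a compact set, extends harmonically across it, and tends to zero at infinity is zero (Liouville).
\item{\bf (F4)} The dimension of the space spanned by analytic vector fields and their brackets is constant along the integral curves of these fields \cite{Nag}.
\end{description}

\section{Arbitrary shapes. Proof of Theorem \ref{T2}}

Let $\Sigma\subset\ZZ_\omega$ be the set where $X_1,\ldots,X_{n-1}$ and their brackets fail to span $\R^{dn}$. All brackets are holomorphic in one complex neighborhood of $\ZZ_\omega$, so $\Sigma$ is a closed analytic set. Call a {\em barrier} a connected piece of analytic hypersurface $O\subset\ZZ_\omega$ to which all the $X_a$ are tangent.

If $\Sigma$ has interior points, Frobenius' theorem gives a barrier near a point of locally constant rank. If $\dim\Sigma=dn-1$, a regular piece of $\Sigma$ is a barrier by (F4). An analytic set of codimension at least two does not disconnect a connected open set. By Theorem \ref{T1}, it is therefore enough to prove that {\em there is no barrier}. We denote by $p=(p_1,\ldots,p_n)$ a local analytic normal to a barrier.

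\subsection{A barrier involves every part}

\begin{lem}\label{all}
No component $p_j$ vanishes identically on a barrier.
\end{lem}

\n{\bf Proof.} Suppose $p_j\equiv0$. Then $O$ is locally invariant under translations of $z_j$. Freeze the other parts. One fixed vector $p\neq0$ is normal to $O$ for all $x=z_j$ in an open set. Let the link $a$ join $j$ to a neighbor $k$. The tangency condition $F_a\cdot Mp=0$ reads
$$
(x-z_k)\cdot\Big(\sum_{i\neq j}\big[\nabla^2\gamma_{ji}(x-z_i)+R_{ji}(x,z_i)\big]p_i-(Mp)_k\Big)=0,
$$
where $(Mp)_k$ does not depend on $x$. This identity continues to the connected set $\omega\setminus\bigcup_{i\neq j}\overline B(z_i,2r)$. Each of its terms is harmonic. Hence
$$
(x-z_k)\cdot\nabla^2\gamma_{ji}(x-z_i)p_i
$$
extends harmonically across $\overline B(z_i,2r)$. At infinity it equals $(1-d)\,p_i\cdot\nabla\Gamma(x)+O(|x|^{-d})$. By (F3) it vanishes, so $p_i=0$ for all $i$, a contradiction. $\diamond$

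\subsection{The action of the first links on the last part}

We write $[X,Y]=DY\,X-DX\,Y=\ad_XY$. For $3\leq j\leq d+2$ and $k\geq0$, let $Y_{j,k}$ be the $n$-th component of $\ad_{X_{j-2}}^kX_{j-1}$. It depends only on $z_{j-2},z_{j-1},z_j$ and $y=z_n$. Given $b=(z_1,\ldots,z_{d+2})$ satisfying the conditions in (\ref{room}), we regard $Y_{j,k}$ as an analytic vector field in $y$ on the connected set
$$
D_j=\omega\setminus\bigcup_{i\leq j}\overline B(z_i,2r).
$$
Let $\mathfrak v_j$ be the real span of the $Y_{i,k}$ with $3\leq i\leq j$ and $k\geq0$, and let $\mathfrak v_2=\{0\}$. The {\em rank} of a space of analytic fields is the largest dimension of the span of their values at a point. It is attained on a dense open set.

\begin{lem}\label{cargo}
For a dense set of $b$, every subspace of finite codimension in $\mathfrak v_{d+2}$ has rank $d$.
\end{lem}

\n{\bf Proof.} The field $Y_{j,0}$ has a singularity hidden in the ball around $z_j$. We show that the flow of $X_{j-2}$ moves this singularity, and deduce that each new index $j$ adds one to the rank.

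\step{Step 1: The singularities of $\gamma=\gamma_{nj}$.} For a unit vector $\nn$, let $s(\nn)$ be the infimum of those $s$ for which $\gamma$ extends harmonically from $\{w\cdot\nn>2r\}$ to $\{w\cdot\nn>s\}$. The extension agrees with $\gamma$ outside $\overline B_{2r}$. From now on $\gamma$ denotes such extensions.

If $s(\nn)>0$, there is a point $w_\nn$ with $w_\nn\cdot\nn=s(\nn)$ and $0<|w_\nn|\leq2r$ across which $\gamma$ does not extend from the half-space. Otherwise compactness would allow us to decrease $s(\nn)$. One of the following cases occurs.
\begin{description}
\item{(A)} There are $d$ linearly independent directions with $s(\nn)>0$. We fix them, together with their points $w_\nn$.
\item{(B)} $s(\nn)\leq0$ for a dense set of directions. The half-spaces $\{w\cdot\nn>0\}$ then cover $\R^d\setminus\{0\}$, and the extensions agree on the overlaps. So $\gamma$ is harmonic in $\R^d\setminus\{0\}$.
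\end{description}

\step{Step 2: Nondegenerate positions.} Write $x=z_j$ and $e=z_{j-1}-z_j$. Let $U(y)$ and $\dot x$ be the components of $X_{j-2}$ with indices $n$ and $j$. We claim that the following conditions hold for $b$ in a dense open set:
\begin{equation}\label{nondeg}
\begin{array}{ll}
\mbox{in case (A):}&e\cdot\nn\neq0\ \mbox{ and }\ (U(x+w_\nn)-\dot x)\cdot\nn\neq0\ \mbox{ for the $d$ directions};\\
\mbox{in case (B):}&DU(x)\neq0.
\end{array}
\end{equation}
For $e\cdot\nn$ this is clear. The other quantity in (A), and an entry of $DU(x)$, have the form $\langle\mu,\nn\cdot(Pf_{j-2})(x+\cdot)\rangle$. Here $\mu=\chi_n(\cdot-w_\nn)-\chi_j$ or $\mu=-\partial_1\chi_n$. In both cases $\mu$ is supported in $\overline B_{3r}$, has mass zero, and has a nonzero first moment $\mathbf m$.

Put $z'=z_{j-2}$ and $z''=z_{j-1}$. By the symmetry of the kernel $G(x,y)=\nabla^2\Gamma(x-y)+R(x,y)$, our quantity equals $(z''-z')\cdot(A_{j-2}(z')-A_{j-1}(z''))$, where
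$$
A_i(y)=\int\chi_i(\xi)\,\langle\mu,G(y+\xi,x+\cdot)\nn\rangle\,d\xi .
$$
Suppose that it vanishes for an open set of $(z',z'')$. Differentiating once in each variable gives $DA_{j-2}(z')+DA_{j-1}(z'')^T=0$. So $A_{j-2}$ is affine on the connected set $\omega\setminus\overline B(x,4r)$. By (\ref{room}) the ball $\overline B(x,4r)$ lies in $\omega$. The contribution of $\nabla^2\Gamma$ to $A_{j-2}$ therefore extends harmonically across this ball, and it vanishes by (F3). But its leading term at infinity is $-\nabla(\nn\cdot\nabla)(\mathbf m\cdot\nabla)\Gamma$, which is not zero by (F2). This proves the claim.

\step{Step 3: Infinitely many independent functions.} Assume (\ref{nondeg}). Let $q$ be an analytic vector field on $D_{j-1}$ such that
\begin{equation}\label{qcond}
\begin{array}{ll}
\mbox{in case (A):}&q(x+w_\nn)\cdot\nn\neq0\ \mbox{ for one of the $d$ directions};\\
\mbox{in case (B):}&q(x)\neq0.
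\end{array}
\end{equation}
We claim that {\em the functions $q\cdot Y_{j,k}$, $k\geq0$, span an infinite-dimensional space.}

Take a ball $B=B(x,2r+\delta)$ with $\overline B\subset D_{j-1}$. Under the flow of $X_{j-2}$, let $x,e,y$ become $x(t),e(t),\psi_t(y)$. This flow applies no force to part $j$. Thus $\psi_t$ is independent of $x$ and is analytic near $\overline B$ for small $|t|$. The $n$-th component of the pull-back of $X_{j-1}$ by the flow is
\begin{equation}\label{pull}
Y^t(y)=\sum_k\frac{t^k}{k!}Y_{j,k}(y)=D\psi_t(y)^{-1}\,\nabla^2\gamma\big(\psi_t(y)-x(t)\big)e(t)+a(t,y)
\end{equation}
for $y$ near $\partial B$. The term $a$ is analytic for $y$ near the whole of $\overline B$. It collects the remaining terms of (\ref{blocks}) and those containing derivatives of $\psi_t$ with respect to $z_{j-2},z_{j-1}$.

Suppose the claim is false. Then $t\mapsto q\cdot Y^t$ is an analytic curve in a finite-dimensional space. Its values on any interval $I$ of small times have the same span. So there are $t_l\in I$ and constants $\lambda_l$ such that, near $\partial B$,
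\begin{equation}\label{rel}
q\cdot Y^0=\sum_l\lambda_l\,q\cdot Y^{t_l}.
\end{equation}
Put $\varphi(y)=e\cdot\nabla\gamma(y-x)$. The left side of (\ref{rel}) is $q\cdot\nabla\varphi$ plus a function analytic near $\overline B$.

\smallskip\n{\em Case (A).} Let $y_0=x+w_\nn$, and consider the segment $y_0+\sigma\nn$, $\sigma\geq0$, up to $\partial B$. The function
$$
\big(\psi_t(y_0+\sigma\nn)-x(t)\big)\cdot\nn-s(\nn)
$$
increases in $\sigma$ for small $|t|$. At $t=\sigma=0$ it vanishes, and its $t$-derivative is nonzero by (\ref{nondeg}). Hence it is positive on the whole closed segment for $t$ in an interval $I$ on one side of zero. With this $I$, the right side of (\ref{rel}) continues analytically along the segment to a full neighborhood of $y_0$. So $q\cdot\nabla\varphi$ extends across $y_0$ from the half-space $(y-y_0)\cdot\nn>0$.

The field $q$ is transversal to the boundary of this half-space at $y_0$. Integrating along its integral curves, starting inside the half-space, we extend $\varphi$ across $y_0$. Since $e\cdot\nn\neq0$, a second integration extends $\gamma$ across $w_\nn$. This contradicts the choice of $w_\nn$.

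\smallskip\n{\em Case (B).} Here we use complex singularities. By the Kelvin transform,
$$
\gamma(w)=\Gamma(w)+g\Big(\frac w{w\cdot w}\Big)\quad(d=2),\qquad\gamma(w)=\frac1{\sqrt{w\cdot w}}\;g\Big(\frac w{w\cdot w}\Big)\quad(d=3),
$$
where $g$ is harmonic in $\R^d$ and hence entire on $\C^d$. Thus $\nabla\gamma$ continues holomorphically to $\C^d\setminus\mathcal N$. It is single-valued for $d=2$, and it changes sign around $\mathcal N$ for $d=3$.

Relation (\ref{rel}) continues to $B$ minus finitely many points. It then continues along all paths in a small complex ball $\mathcal U$ around $x$ that avoid the zeros of $\kappa_0$ and of the $\kappa_{t_l}$, where
$$
\kappa_t(y)=(\psi_t(y)-x(t))\cdot(\psi_t(y)-x(t)).
$$
The quadratic Taylor term of $\partial_t\kappa_t|_{t=0}(x+w)$ is $2w\cdot DU(x)w$. It is not null, because $DU(x)$ is symmetric, traceless and nonzero. So there is $y_*\in\mathcal U\setminus\{x\}$ with $\kappa_0(y_*)=0$ and $\kappa_t(y_*)\neq0$ for small $t\neq0$. The same holds at the conjugate point. Choose $I$ among such times. By (\ref{rel}), $q\cdot\nabla\varphi$ is holomorphic across $\{\kappa_0=0\}$ wherever no $\kappa_{t_l}$ vanishes.

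For $d=3$, the change of sign near $y_*$ forces $q\cdot\nabla\varphi\equiv0$. For $d=2$, the set $\{\kappa_0=0\}$ consists of two conjugate lines, on which the $\kappa_{t_l}$ have isolated zeros. Then $q\cdot\nabla\varphi$ is holomorphic in $\mathcal U$ by Hartogs' theorem. In both dimensions $q\cdot\nabla\varphi$ is bounded at real points near $x$.

As $q(x)\neq0$, integration along the integral curves of $q$ that miss $x$ shows that $\varphi$ is bounded near $x$. Its singularity is then removable, and $\varphi=0$ by (F3). This contradicts $\varphi=e\cdot\nabla\Gamma+O(|y|^{-d})$ at infinity. The claim is proved.

\step{Step 4: Induction on $j$.} By Step 2, any nonempty open set of admissible $b$ contains a product of balls on which (\ref{nondeg}) holds for all $j$. Fix $z_1,z_2$ in their balls. We choose $z_3,\ldots,z_{d+2}$ successively. Let $\rho_j$ be the least rank of a subspace of finite codimension in $\mathfrak v_j$. Then $\rho_2=0$ and $\rho_j\geq\rho_{j-1}$.

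Suppose that $\rho_{j-1}<d$ is attained by $\mathfrak v'\subset\mathfrak v_{j-1}$. Cramer's rule gives an analytic field $q\not\equiv0$ on $D_{j-1}$ orthogonal to all of $\mathfrak v'$. This field does not depend on $z_j$. We can therefore choose $x=z_j$ in its ball so that (\ref{qcond}) holds.

Let $\mathfrak w$ have finite codimension in $\mathfrak v_j$. Then $\mathfrak w\cap\mathfrak v'$ has rank $\rho_{j-1}$ and is orthogonal to $q$. By Step 3, $\mathfrak w$ also contains a field $Y$ with $q\cdot Y\not\equiv0$. Hence $\rho_j\geq\rho_{j-1}+1$. After $d$ steps we obtain $\rho_{d+2}=d$. $\diamond$

\subsection{Relations between three passive parts}

\begin{lem}\label{three}
Let $O'\subset(\R^d)^3$ be an analytic hypersurface with analytic normal $(p_1,p_2,p_3)$, where all $p_i\neq0$. Let $\mathfrak g$ be a vector space of fields of the form $Z=(Z_1(y_1),Z_2(y_2),Z_3(y_3))$, all tangent to $O'$ and holomorphic in one complex neighborhood of $O'$. Then there is a subspace $\mathfrak g'\subset\mathfrak g$ of finite codimension such that $\{Z_3(y_3):Z\in\mathfrak g'\}\neq\R^d$ for all $y_3$ in a nonempty open set.
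\end{lem}

\n{\bf Proof.} We work locally on the complexification of $O'$, where
\begin{equation}\label{3term}
p_1\cdot Z_1(y_1)+p_2\cdot Z_2(y_2)+p_3\cdot Z_3(y_3)=0.
\end{equation}
Each projection $y\mapsto y_i$ is a submersion on $O'$. Let $E_i(y_i)\neq\{0\}$ be the span of the values of $p_i$ on the local fiber over $y_i$. By analyticity, any open piece of the fiber gives the same span. Choose a real point $y^*\in O'$ at which the three dimensions are locally maximal. Near $y_i^*$ the spaces $E_i$ then have a holomorphic frame. Let $g_i(y_i)$ be the list of products of $Z_i(y_i)$ with the vectors of this frame.

Put $p_i^*=p_i(y^*)$ and $B_i(\rho)=\{y_i\in\C^d:|p_i^*|\,|y_i-y_i^*|<\rho\}$. For small $\rho$, the fiber over each $y_1\in\overline{B_1(3\rho/2)}$ meets $B_2(\rho)\times B_3(\rho)$. Indeed, on the tangent hyperplane we may take
$$
y_i-y_i^*=-\tfrac12\,\big(p_1^*\cdot(y_1-y_1^*)\big)\,p_i^*/|p_i^*|^2,\qquad i=2,3.
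$$
These points lie in $\overline{B_i(3\rho/4)}$, and a correction of size $O(\rho^2)$ brings the triple onto $O'$.

Evaluating (\ref{3term}) at finitely many points of this piece of fiber expresses $g_1(y_1)$ linearly through values of $g_2$ on $B_2(\rho)$ and of $g_3$ on $B_3(\rho)$. The coefficients are independent of $Z$ and can be taken locally bounded in $y_1$. By compactness, and by the symmetry between the indices,
$$
\max_i\sup_{B_i(3\rho/2)}|g_i|\leq C\max_i\sup_{B_i(\rho)}|g_i|\qquad(Z\in\mathfrak g).
$$
Give the space of triples $(g_1,g_2,g_3)$ the norm on the right. By Montel's theorem its unit ball is precompact, so the space is finite-dimensional. Let $\mathfrak g'$ be the kernel of $Z\mapsto(g_1,g_2,g_3)$. For $Z\in\mathfrak g'$, the vector $Z_3(y_3)$ is orthogonal to $E_3(y_3)$. $\diamond$

\medskip\n{\bf End of the proof of Theorem \ref{T2}.} Suppose that $O$ is a barrier. By Lemma \ref{all} we may shrink it so that no $p_i$ vanishes. Its projection to $b=(z_1,\ldots,z_{d+2})$ is then open. So $O$ contains a point whose $b$ has the property in Lemma \ref{cargo}. Freeze $z_1,\ldots,z_{n-3}$ at this point. This freezes $b$, because $n-3\geq d+2$. The corresponding slice $O'$ of $O$ is a hypersurface in the last three variables.

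Consider the linear combinations $Z$ of the brackets $\ad^k_{X_{j-2}}X_{j-1}$, $3\leq j\leq d+2$. They are tangent to $O$, and the $i$-th component of $Z$ depends only on $b$ and $z_i$. Those whose first $n-3$ components vanish at the frozen point form a subspace of finite codimension. Their last three components satisfy the assumptions of Lemma \ref{three}. We obtain a subspace of finite codimension in $\mathfrak v_{d+2}$ of rank less than $d$. This contradicts Lemma \ref{cargo}. $\diamond$

\section{Generic shapes. Proof of Theorem \ref{T3}}

Write $M=\mathrm{diag}(C_1,\ldots,C_n)+M^\circ(\theta,z)$ as in (\ref{blocks}). The entries of $M^\circ$ are averages of analytic kernels. After a change of variables to the reference shapes, we see that $M^\circ$ and its $z$-derivatives are $C^1$ in $(\theta,z)$. We treat $C=(C_1,\ldots,C_n)$ as an independent finite-dimensional variable, so its dependence on $\theta$ will not matter.

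\subsection{Variations of one part}

\begin{lem}\label{var}
Fix $\theta\in\Theta$, $z\in\ZZ^\theta$, indices $i\neq j$, an integer $N$ and a real harmonic polynomial $g$. Consider the matrix function of $z'$ whose blocks $(i,j)$ and $(j,i)$ equal
$$
\nabla^2g\big((z_i'-z_j')-(z_i-z_j)\big)
$$
and whose other blocks vanish. There is a direction $\dot\theta$ such that the derivative of $M^\circ$ in this direction agrees with this function up to order $N$ at $z'=z$.
\end{lem}

\n{\bf Proof.} Here $S_l$ and $\chi_l$ refer to the swimmer $\theta$. The sets $\R^d\setminus\overline S_l$ are still connected, since $\mathrm{Id}+\theta_l$ extends to a homeomorphism of $\R^d$. Deform only $S_i$, along a smooth field $\mathbf v$, and put $\lambda(h)=\int\chi_i\,\Div(h\mathbf v)$. If $\lambda$ vanishes on affine functions, then the volume and the center of mass are stationary. In that case $\lambda(h)$ is the derivative of the mean of $h$ over $S_i$.

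Take a finite-dimensional space of functions on $S_i$ that are harmonic near $\overline S_i$. Every linear form on it is such a $\lambda$. Indeed, suppose that $h$ is annihilated by all $\lambda$. The choice $\mathbf v=\nabla h$ gives $\nabla h=0$ on $S_i$, and then $\mathbf v=h(\xi)\xi$ gives $h=0$ on $S_i$.

Put $\Gamma_l(\xi)=(\Gamma*\chi_l)(z_i+\xi-z_l)$. The Taylor coefficients in question are sums of values of $\lambda$ on two kinds of functions. These are the derivatives of $\Gamma_l$, $l\neq i$, of orders $2$ to $N+2$, and finitely many functions harmonic in $\Omega-z_i$, which come from $R$. Let $\mathcal E$ be the span of all of them except the derivatives of $\Gamma_j$, together with the affine functions. It suffices to prescribe
$$
\lambda=0\ \mbox{ on }\mathcal E,\qquad\lambda\big(\sigma(\nabla)\Gamma_j\big)=\big(\sigma(\nabla)g\big)(0)
$$
for the polynomials $\sigma$ with terms of degrees $2$ to $N+2$. This is consistent provided that $\sigma(\nabla)\Gamma_j\in\mathcal E$ forces $\sigma$ to be null.

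Such a relation continues from $S_i$ to all $\xi$ for which $z_i+\xi$ lies in the connected set $\Omega\setminus\bigcup_{l\neq i}(z_l+\overline S_l)$. It shows that $\sigma(\nabla)\Gamma_j$ extends harmonically across part $j$. By (F3) it vanishes outside that part. If $\sigma$ had a non-null homogeneous component, the lowest one, $\sigma_m$, would give the leading term $\sigma_m(\nabla)\Gamma$ at infinity. This is nonzero by (F2). So $\sigma$ is null. $\diamond$

\begin{lem}\label{sard}
Let $\mathcal B\subset\Theta\times\R^D$. Suppose that near each point of $\mathcal B$ there is a $C^1$ map $h$ into $\R^{D+1}$ that vanishes on $\mathcal B$, with $\partial_\theta h$ onto at that point. Then the projection of $\mathcal B$ to $\Theta$ is meager.
\end{lem}

\n{\bf Proof.} Split $\theta=(\theta',\theta'')$ with $\theta'\in\R^{D+1}$ so that $\{h=0\}$ is locally a $C^1$ graph $\theta'=\Phi(\theta'',x)$, $x\in\R^D$. Restrict $\theta''$ and $x$ to small closed balls. The projection of this piece is closed, and each of its slices $\theta''=\mathrm{const}$ has measure zero. It is therefore nowhere dense. By separability, countably many pieces cover $\mathcal B$. $\diamond$

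\subsection{Proof of Theorem \ref{T3}}

Put $w_a^{ij}=(X_a)_i-(X_a)_j$ for $a=1,2$, and abbreviate $\langle y\rangle=\zeta\cdot y$.

\step{Step 1: A first exceptional set of shapes.} For $p\in(\R^d)^n$ and $i\neq j$ define
$$
s_a^{ij}=\langle p_i\rangle\langle(F_a)_j\rangle+\langle p_j\rangle\langle(F_a)_i\rangle,\qquad
\sigma^{ij}(\zeta)=\langle w_1^{ij}\rangle s_2^{ij}-\langle w_2^{ij}\rangle s_1^{ij}.
$$
Let $\mathcal B_0$ be the set of $(\theta,z,C,p)$ such that $p$ is orthogonal at $z$ to all brackets of $X_1,X_2$, while some $\sigma^{ij}$ is not null. At such a point $w=w_a^{ij}\neq0$ for some $a\in\{1,2\}$. The functions
$$
h_k=p\cdot\ad_{X_a}^k[X_1,X_2](z),\qquad k\geq0,
$$
vanish on $\mathcal B_0$, and $h_k$ involves derivatives of $M$ up to order $k+1$.

Apply Lemma \ref{var} with $N$ large and $g$ homogeneous of degree $k+3$. The derivatives of $M$ of order at most $k$ do not vary at $z$. Hence the variation of $h_l$ is zero for $l<k$. In $h_k$ only the terms
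$$
p\cdot D^{k+1}X_2(X_a,\ldots,X_a,X_1)-p\cdot D^{k+1}X_1(X_a,\ldots,X_a,X_2)
$$
vary, and their variation is $(w\cdot\nabla)^k\sigma^{ij}(\nabla)g$. By (F1) this is nonzero for a suitable $g$. The resulting matrix of variations is triangular, so any finite number of the differentials $\partial_\theta h_k$ are independent. By Lemma \ref{sard}, $\mathcal B_0$ has a meager projection.

\step{Step 2: Further exceptional sets.} For a symmetric $d\times d$ matrix $A$, let $\widehat A$ have the blocks $(1,2)$ and $(2,1)$ equal to $A$ and all other blocks zero. For a real polynomial $Q(z,M)$, let $\partial_AQ$ be its derivative in the direction $\widehat A$. The quadratic form $\sigma_Q(\zeta)=\partial_{\zeta\otimes\zeta}Q$ is null exactly when $\partial_AQ=0$ for all traceless symmetric $A$.

Let $\mathcal B_Q$ be the set of $(\theta,z,C)$ at which $w_1^{12}\neq0$, the form $\sigma_Q$ is not null, and all the Lie derivatives
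$$
h_k=X_1^k\big[Q(z,M(z))\big],\qquad k\geq1,
$$
vanish. Apply Lemma \ref{var} to the pair $(1,2)$, with $g$ homogeneous of degree $k+2$. The variation of $h_l$ is zero for $l<k$, and that of $h_k$ is $(w_1^{12}\cdot\nabla)^k\sigma_Q(\nabla)g$. As in Step 1, $\mathcal B_Q$ has a meager projection.

\step{Step 3: A determinant.} Regard $\sigma^{12},\sigma^{13},\sigma^{23},\sigma^{14},\ldots,\sigma^{1n}$ as $n$ linear forms in the unknowns $\pi_i=\langle p_i\rangle$. Their determinant $\mathcal D(\zeta;z,M)$ is a real polynomial. It is homogeneous in $\zeta$, and homogeneous of degree $n$ in $M$.

We compute it at $M=\widehat A$. With $e=z_2-z_1$ and $e'=z_2-z_3$, we have
$$
F_1=(e,-e,0,\ldots),\qquad F_2=(0,-e',e',0,\ldots),
$$
$$
X_1=(-Ae,Ae,0,\ldots),\qquad X_2=(-Ae',0,\ldots).
$$
Put $\alpha=\langle Ae\rangle\langle e'\rangle$ and $\beta=\langle Ae'\rangle\langle e\rangle$. Then
$$
\sigma^{12}=(2\alpha-\beta)\pi_1+\beta\pi_2,\qquad\sigma^{13}=-\alpha\pi_1+\beta\pi_3,\qquad\sigma^{23}=\alpha(\pi_2-\pi_3),
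$$
and $\sigma^{1m}=\beta\pi_m$ for $m\geq4$. Therefore
$$
\mathcal D(\zeta;z,\widehat A)=\alpha\beta^{n-2}(\beta-3\alpha).
$$
Choose coordinates in which $e,e'$ lie in the plane of the first two axes. Take $\zeta=(1,\sqrt{-1},0)$ and $A=\mathrm{diag}(1,-1,0)$, omitting the last entries if $d=2$. Then $|\alpha|=|\beta|=|e||e'|\neq0$, so this determinant is not zero.

Let $Q_0(z,M)$ be the integral of $|\mathcal D|^2$ over the compact manifold $\{\zeta\in\mathcal N:|\zeta|=1\}$. It is a real polynomial, and it vanishes exactly when $\mathcal D(\cdot;z,M)$ is null. By homogeneity in $M$ and the computation above, for every $M$ and every configuration $z$,
\begin{equation}\label{nonzero}
A\mapsto Q_0(z,M+\widehat A)\ \mbox{ is a nonzero polynomial on traceless symmetric matrices.}
\end{equation}
Let $\mathcal Q$ be the finite family consisting of $Q_0$ and its iterated derivatives $\partial_A$ along a basis of the traceless symmetric matrices.

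\step{Step 4: Conclusion.} Take $\theta$ outside the projections of $\mathcal B_0$ and of the $\mathcal B_Q$, $Q\in\mathcal Q$. Such $\theta$ form a residual set. Give $C$ its true value. Then $w_1^{12}\neq0$ everywhere, because $e\cdot w_1^{12}=F_1\cdot MF_1>0$.

Suppose that the rank condition for $X_1,X_2$ fails at some $z\in\ZZ^\theta$. By (F4) it fails along the integral curve of $X_1$ through $z$. At each point of this curve take $p\neq0$ orthogonal to all brackets. Since $\mathcal B_0$ is avoided, all $\sigma^{ij}$ are null. By Cramer's rule all products $\mathcal D\,\langle p_i\rangle$ are null, and by (F1) so is $\mathcal D$. Thus $Q_0$ vanishes along the curve.

If some $Q\in\mathcal Q$ vanishes along the curve, then so does $\partial_AQ$ for every traceless symmetric $A$, since $\mathcal B_Q$ is avoided. By induction all members of $\mathcal Q$ vanish along the curve. This contradicts (\ref{nonzero}). So the rank condition holds on all of $\ZZ^\theta$, and Theorem \ref{T1} applies. $\diamond$

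\section{Illustrating examples}

\n{\bf Example 6.1: Rectangles and parallelepipeds.} The self-propelled examples in \cite{CK} use asymptotically small and narrow rectangles. Theorem \ref{T2} applies to any chain of at least seven rectangles in 2-$D$, or eight parallelepipeds in 3-$D$, with arbitrary proportions and orientations. For the four-part swimmers pictured in \cite{CK}, Theorem \ref{T3} gives global controllability by two links after an arbitrarily small $C^{k_0}$ deformation of the parts. We do not decide the case of prescribed shapes with $n\leq d+4$.

\medskip\n{\bf Example 6.2: Discs and balls can swim.} For small identical discs, the averaged projected forces sum to zero at leading order, so the test of \cite{CK} does not detect self-propulsion. Take at least seven identical discs, or eight identical balls, in a fluid at rest. Let $z^1$ be a translate of $z^0$, and suppose that both lie outside $\Sigma$ in the same component of $\ZZ_\omega$. By Theorem \ref{T2}, the swimmer can perform this translation exactly, in any prescribed time $T>0$.

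\medskip\n{\bf Example 6.3: The exceptions are needed.} Let $d=2$ and $u_0=0$. Suppose that $\Omega$ and all the sets $z_i^0+S_i$ are symmetric about one line. By uniqueness, the centers remain on this line under all controls of the form (\ref{force}). Hence $\Sigma$ cannot be omitted from Theorem \ref{T2}, and Theorem \ref{T3} does not hold for all shapes.

\end{document}
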